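# Sharp Worst-Case Mixing Time of Kinetic Langevin Dynamics on Compact Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Tao (2024) studied kinetic Langevin sampling on a compact Lie group of diameter $D$, assuming only that the potential is $L$-smooth. We determine how far their convergence rate can be improved. Fix a compact connected Lie group with a bi-invariant metric, and let $L$ be large. Over geodesically $L$-smooth potentials, the worst-case mixing time of the continuous dynamics, from a warm start and at the best friction, is $L^{-(1+\beta)/2}e^{LD^2/16}$ up to factors depending only on the group and its metric. This holds in total variation and in $W_2$. The lower bound comes from a double well that is slow for every friction. The upper bound halves the exponent $LD^2/8$ given by curvature–diameter comparison. The number $\beta$ is the value of a linear program in the conjugate multiplicities of the longest minimizing geodesics. We compute it for $\mathsf{SO}(n)$, $\mathsf U(n)$ and $\mathsf{SU}(n)$, and show that it can be irrational. Explicit bounds show that the constant $1/16$ is also sharp uniformly over groups when $LD^2$ is much larger than the dimension.

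## 1 Introduction

Langevin dynamics is a standard way to sample from a density proportional to $e^{-U}$, and its kinetic version adds a momentum variable. Most quantitative guarantees assume convexity or a functional inequality. On a compact space one can ask for a guarantee in terms of just the smoothness $L$ of the potential and the diameter $D$.

Kong and Tao (2024) gave such a guarantee on compact Lie groups, adapting the coupling of Eberle, Guillin and Zimmer (2019). At friction $\gamma=\sqrt L$ their rate contains the factor $e^{-12.5LD^2}$. They argue by analogy with Gaussian mixtures that some exponential loss is necessary, as is familiar in Euclidean space (Cheng et al., 2018).

A better rate now follows from two other lines of work. Curvature–diameter comparison bounds the overdamped spectral gap from below by $e^{-(1+o(1))LD^2/8}$ (Chen and Wang, 1997; Bakry and Qian, 2000; Andrews and Ni, 2012). Hypocoercive estimates on manifolds transfer this to the kinetic dynamics (Eberle and Lörler, 2024; Ye, Wang and Zhang, 2026). To our knowledge this is the best existing bound in terms of $L$ and $D$. Andrews and Ni show that the comparison is sharp among manifolds satisfying only $\mathrm{Ric}+\mathrm{Hess}\,U\ge-L$.

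For one fixed potential at low temperature, much more is known. The exponent is the critical depth (Holley, Kusuoka and Stroock, 1989), and Eyring–Kramers formulas give the prefactor under nondegeneracy assumptions (Menz and Schlichting, 2014; Bony, Le Peutrec and Michel, 2024). These results do not identify the worst potential, and their prefactors are not uniform over a smoothness class.

This paper solves the worst-case problem, including the power of $L$, on every compact connected Lie group.

### 1.1 A short summary of main results

We make three contributions.

1. On each group we construct a double well whose barrier is asymptotically $LD^2/16$. Its Hessian bound holds everywhere, including on the cut locus.
2. We prove a matching bound for all $L$-smooth potentials. The proof joins two points by a geodesic chosen from the gradients at its ends, which need not be a shortest one.
3. We identify the geometric invariant $\beta$ that determines the polynomial factor.

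Throughout, $\mathsf G$ is a compact connected Lie group of dimension $m\ge1$, with Lie algebra $\mathfrak g$ and a fixed bi-invariant metric of diameter $D$. Gradients are left-trivialized, and *$L$-smooth* means geodesically $L$-smooth (Sec. 2.2). The dynamics is
$$
\dot g=g\xi,\qquad \mathrm d\xi=-\gamma\xi\,\mathrm dt-\nabla U(g)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW_t. \tag{1}
$$
Its law at time $t$ is $\nu_t$. Its invariant law is $\nu_*=\mu\otimes\mathcal N(0,\mathrm{Id})$, where $\mu\propto e^{-U}\mathrm dg$. The warm-start mixing time is
$$
\tau(U,\gamma)=\inf\{t\ge0:\ \|\nu_t-\nu_*\|_{\rm TV}\le1/4\ \text{ whenever }\nu_0\le2\nu_*\}.
$$
Define $\tau_W(U,\gamma)$ in the same way, with the requirement $W_2(\nu_t,\nu_*)\le D/4$.

**Theorem 1 (Worst-case mixing time).** *Let $\beta$ be as in Definition 3, and put*
$$
\mathcal T_L=L^{-(1+\beta)/2}\,e^{LD^2/16}.
$$
*There are $C$ and $L_0$, depending only on $\mathsf G$ and its metric, such that for $L\ge L_0$:*

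*(i) some $L$-smooth $U$ satisfies $\tau(U,\gamma)\ge\mathcal T_L/C$ for every $\gamma>0$;*

*(ii) every $L$-smooth $U$ satisfies $\tau(U,\sqrt L)\le C\mathcal T_L$.*

*Both statements also hold for $\tau_W$.*

The second theorem gives up the sharp power of $L$ in exchange for explicit constants.

**Theorem 2 (Bounds uniform in the group).** *Suppose $LD^2\ge m$, and put $Q=(eLD^2/m)^{m/2}$. Then:*

*(i) some $L$-smooth $U$ satisfies $1+\sqrt L\,\tau(U,\gamma)\ge e^{LD^2/16}/(4Q)$ for every $\gamma>0$;*

*(ii) every $L$-smooth $U$ satisfies $\sqrt L\,\tau(U,\sqrt L)\le2^{m+3}LD^2\,Q\,e^{LD^2/16}$.*

So at the best friction, the worst case of $\log(\sqrt L\,\tau)$ is $(1+o(1))LD^2/16$ whenever $LD^2/m\to\infty$, even if the group varies. On $\mathsf{SO}(n)$ this condition reads $L/n\to\infty$. We do not know whether the dimensional factors in (ii) can be removed, and we do not study discretization bias.

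## 2 Preliminaries

### 2.1 Lie group and maximal torus

Write $I$ for the identity, $d$ for the distance and $\mathrm dg$ for Riemannian volume. Fix a maximal torus $\mathsf T$ with Lie algebra $\mathfrak t$, Weyl group $\mathsf W$ and lattice $\Lambda=\{\omega\in\mathfrak t:\exp\omega=I\}$. Set
$$
P=\{x\in\mathfrak t:\langle x,\omega\rangle\le|\omega|^2/2\ \text{ for all }\omega\in\Lambda\},\qquad \mathcal D=\mathrm{Ad}_{\mathsf G}(\operatorname{int}P).
$$
Thus $P$ is the Voronoi polytope of $\Lambda$. Roots are normalized so that $\mathrm{ad}_x$ has eigenvalues $\pm i\alpha(x)$ on the root plane of $\pm\alpha$. We use the following standard facts (Helgason, 1978; Bröcker and tom Dieck, 1985).

- **(G1)** Geodesics have the form $t\mapsto g\exp(tX)$. Translations and inversion are isometries, and $\mathrm{Ric}\ge0$.
- **(G2)** Each element of $\mathsf G$ or $\mathfrak g$ is conjugate into $\mathsf T$ or $\mathfrak t$, uniquely up to $\mathsf W$. Hence every logarithm of $g\in\mathsf T$ is conjugate to a logarithm of $g$ in $\mathfrak t$. Distances between adjoint orbits are attained in $\mathfrak t$. Almost every $g$ lies in a unique maximal torus.
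- **(G3)** For $x\in\mathfrak t$, $d(I,\exp x)=\operatorname{dist}(x,\Lambda)$, so $D=\max_P|x|$. The exponential maps $\mathcal D$ diffeomorphically onto a set of full measure.
- **(G4)** For every root, $4\pi\alpha/|\alpha|^2\in\Lambda$, so $|\alpha(x)|\le2\pi$ on $P$. The Jacobian $J$ of $\exp$ is conjugation invariant. On $\mathfrak t$ it is the following product over all roots:
$$J(x)=\prod_{\alpha}\left|\frac{\sin(\alpha(x)/2)}{\alpha(x)/2}\right|.$$

When $LD^2\ge m$, the Bishop–Gromov inequality for a ball of radius $\sqrt{m/L}$ gives
$$
\int_{\mathsf G}e^{-Ld(I,g)^2/2}\,\mathrm dg\ge\operatorname{vol}(\mathsf G)/Q. \tag{2}
$$
The letters $c,C$ denote positive constants that depend only on $\mathsf G$ and its metric.

### 2.2 Assumption on the potential function

We call $U$ **$L$-smooth** if $U\in C^{1,1}$ and $\|\mathrm{Hess}\,U\|_{\rm op}\le L$ almost everywhere. This class is closed under uniform limits and under averaging of translates. Each member is therefore a $C^1$ limit of $C^\infty$ members.

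If $\exp\omega=I$, the derivative of $t\mapsto U(g\exp t\omega)$ is $1$-periodic, has mean zero and is $L|\omega|^2$-Lipschitz. Consequently
$$
|\langle\nabla U(g),\omega\rangle|\le L|\omega|^2/4. \tag{3}
$$

Kong and Tao describe their hypothesis as geodesic smoothness, but formulate it as Lipschitz continuity of the trivialized gradient. The derivative of that gradient is $\mathrm{Hess}\,U+\frac12\mathrm{ad}_{\nabla U}$, whose second term is skew-symmetric. Their condition thus implies ours, so our upper bounds apply under it.

Conversely, (3) and (G4) give $\|\mathrm{ad}_{\nabla U}\|_{\rm op}\le\pi L$. Our examples therefore satisfy their condition with constant $(1+\pi/2)L$, and with constant $L$ on tori. On nonabelian groups, our claims of sharpness refer to geodesic smoothness.

### 2.3 The exponent $\beta$

Call $a\in\mathsf T$ an **antipode** if $d(I,a)=D$. There are finitely many. For an antipode $a$, put
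$$
S_a=\{Y\in\mathfrak t:\exp Y=a,\ |Y|=D\},\qquad b(Y)=\#\{\alpha:|\alpha(Y)|=2\pi\}.
$$
The integer $b(Y)$ is the multiplicity of $a$ as a conjugate point along $\exp(tY)$. The convex hull of $S_a$ contains $0$, since otherwise $a$ could be moved farther from $I$.

**Definition 3.** Let $\beta=\min_a\beta(a)$, where the minimum is over antipodes and
$$
\beta(a)=\min_{\zeta\in\mathfrak t}\max_{Y\in S_a}\big[b(Y)-\langle Y,\zeta\rangle\big]=\max\{\mathbb E\,b(Y):\ Y\text{ random in }S_a,\ \mathbb EY=0\}. \tag{4}
$$

The second equality is linear programming duality. Appendix A derives the following values for the metric $\operatorname{Re}\operatorname{tr}(X^*Y)$, with $n\ge2$ and $k=\lfloor n/2\rfloor$. Every flat torus has $\beta=0$.

| Group | $D^2$ | $\beta$ |
|---|---|---|
| $\mathsf{SO}(n)$ | $2\pi^2k$ | $k(k-1)$ |
| $\mathsf U(n)$ | $\pi^2n$ | $\lfloor n^2/2\rfloor$ |
| $\mathsf{SU}(n)$ | $4\pi^2k(n-k)/n$ | $\lfloor n^2/2\rfloor$ |
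| $\mathsf U(2)$, centre stretched by $\theta>1$ | $\pi^2(\theta+1/\theta)^2/2$ | $1+\theta^{-2}$ |

For $\mathsf{SO}(2k)$, $\beta$ is the dimension of the space of minimal geodesics from $I$ to $-I$ studied by Bott (1959). A larger family of such geodesics gives the dynamics more ways to cross between wells. A similar effect is known for heat kernels at the cut locus (Molchanov, 1975).

## 3 Slow mixing of sampling dynamics in a double well

### 3.1 Design of a single well

On a circle, put two minima at distance $D$. Between them, let $U''$ equal $L$, $-L$ and $L$ on successive intervals of lengths $D/4$, $D/2$ and $D/4$. The barrier is $LD^2/16$.

On a general group, the same function of the distance has kinks on the cut locus. We remove them in the flat space $\mathfrak t$ and then return to $\mathsf G$. Neither step increases the smoothness constant.

**Lemma 4 (Envelope).** *Let $\overline F:\mathfrak t\to\mathbb R$ be bounded, with $\overline F-\frac12|\cdot|^2$ concave. Let $F$ be the supremum of all paraboloids $\mathrm{const}-\frac12|\cdot-y|^2$ lying below $\overline F$. Then $\nabla F$ is $1$-Lipschitz, and every isometry preserving $\overline F$ preserves $F$.*

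This is a known regularization device (Lasry and Lions, 1986; Kirchheim and Kristensen, 2001).

**Lemma 5 (Extension from the torus).** *Suppose $F:\mathfrak t\to\mathbb R$ is invariant under $\mathsf W$ and $\Lambda$, and $\nabla F$ is $1$-Lipschitz. Then the class function $\widehat F$ defined by $\widehat F(\exp x)=F(x)$ is $1$-smooth on $\mathsf G$.*

### 3.2 Construction of the double well

For a point $a'\ne I$, write
$$
r_0=d(I,\cdot),\quad r_1=d(\cdot,a'),\quad\mathcal B=\{r_0=r_1\},\quad\Sigma=\{d(\cdot,\mathcal B)\le L^{-1/2}\}.
$$
The isometry $\iota(z)=z^{-1}a'$ exchanges $r_0$ and $r_1$. Our potentials have the form
$$
U=L\,(\widehat F+\widehat F\circ\iota-H),\qquad H=\max\widehat F. \tag{5}
$$
Since $\iota^2$ is a conjugation, $U\circ\iota=U$.

Two disjoint wells give the correct exponent. To get the correct power of $L$, we let them overlap slightly, so that the barrier is low only near midpoints of geodesics. We also move the second well off the antipode by $O(\log L/L)$, as prescribed by (4). This trades the length of each family of geodesics against its dimension.

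**Proposition 6 (Mass of the bottleneck).** *In each of the following cases there are $a'$ and an $L$-smooth potential of the form (5) with the stated properties.*

*(a) If $LD^2\ge m$, then $\mu(\Sigma)\le2Qe^{-LD^2/16}$.*

*(b) If $L\ge L_0(\mathsf G)$, then $\mu(\Sigma)\le CL^{\beta/2}e^{-LD^2/16}$. Moreover, as $L\to\infty$, $d(I,a')\to D$ and $\mu(\min\{r_0,r_1\}>D/8)\to0$.*

### 3.3 Lower bound for every friction

Let $\lambda(U)$ be the spectral gap, that is, the largest $\lambda$ such that $\lambda\operatorname{Var}_\mu f\le\int|\nabla f|^2\mathrm d\mu$ for all smooth $f$. The next lemma is a version of the conductance bound for lifted chains (Chen, Lovász and Pak, 1999).

**Lemma 7 (Flux bound).** *Suppose $U\circ\iota=U$, and let $\chi=\operatorname{sign}(r_1-r_0)\min\{1,\sqrt L\,d(\cdot,\mathcal B)\}$. Then $\int\chi\,\mathrm d\mu=0$. For $\nu_0=(1+\chi)\nu_*$ and every $\gamma>0$,*
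$$
\int\chi\,\mathrm d\nu_t\ge1-(1+\sqrt L\,t)\,\mu(\Sigma).
$$
*Also, $(1-\mu(\Sigma))\lambda(U)\le L\mu(\Sigma)$.*

Proposition 6 and Lemma 7 give part (i) of both theorems (Appendix B.3).

**Remark 8 (Consequences for Kong and Tao's bounds).** Suppose that $W_2(\nu_t,\nu_*)\le Ke^{-\kappa t}$ holds for the potential in Theorem 1(i) and all $\nu_0\le2\nu_*$. Then
$$\kappa\le C\log(4K/D)/\mathcal T_L.$$
The same restriction applies to a bound for their splitting scheme whose additional error vanishes with the step size, as one sees by passing to the limit at a fixed time.

Their appendix obtains a rate polynomial in $L$ for $\gamma\asymp(L^3D^2)^{1/4}$. Already on the circle, such a rate is impossible unless $K$ is doubly exponential in $L$.

## 4 Convergence of sampling dynamics at the optimal rate

### 4.1 Choice of geodesics

We bound the spectral gap by joining pairs of points with paths, as in Holley, Kusuoka and Stroock (1989). Along a shortest geodesic, $U$ can exceed its linear interpolation by $LD^2/8$. To improve on this we use the derivatives at the endpoints, in the spirit of the interpolation inequalities of Wells (1973).

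**Lemma 9.** *If $\phi'$ is $M$-Lipschitz on $[0,1]$, then*
$$
\phi(t)\le(1-t)\phi(0)+t\phi(1)+t(1-t)\Big[\frac M4+\frac{\phi'(0)-\phi'(1)}2\Big].
$$

For almost every pair $(x,y)\in\mathsf G^2$, take $\mathsf T$ to be the maximal torus containing $x^{-1}y$. Let $u$ be the orthogonal projection of $(\nabla U(x)-\nabla U(y))/L$ onto $\mathfrak t$. By (3), $u\in P$.

Take any $X\in\mathfrak t$ with $x\exp X=y$, and put $w=X+u$. Apply Lemma 9 to $\phi(t)=U(x\exp tX)$, with $M=L|X|^2$. This gives
$$
U(x\exp tX)\le(1-t)U(x)+tU(y)+4t(1-t)B,\qquad B=\frac L{16}\big(|w|^2-|u|^2\big). \tag{6}
$$
We may change $X$ by any element of $\Lambda$. Choosing it so that $w\in P$ gives $B\le LD^2/16$.

### 4.2 Quantification of the spectral gap

When $\exp w$ is close to an antipode, several choices of $X$ have almost the same $B$. We use (4) to select one that is nearly conjugate with high multiplicity. Its Jacobian $J(X)$ is then small, which reduces the congestion of the paths.

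**Theorem 10 (Worst-case spectral gap).** *Every $L$-smooth $U$ satisfies:*

*(a) $\lambda(U)^{-1}\le2^{m+1}D^2Q\,e^{LD^2/16}$ if $LD^2\ge m$;*

*(b) $\lambda(U)\ge cL^{1+\beta/2}e^{-LD^2/16}$ if $L\ge L_0(\mathsf G)$.*

By Lemma 7, the potential in Proposition 6(b) attains (b) up to a constant. So Theorem 10 also gives the worst case for overdamped Langevin dynamics.

### 4.3 Error bound under total variation and $W_2$

We use the following result of Ye, Wang and Zhang (2026, Theorem 1 and Corollary 1), with their constant $(4+\sqrt7)/3$ rounded up to $3$. A rate of the same order was proved by Eberle and Lörler (2024).

**Theorem 11 (Ye, Wang and Zhang).** *On a closed, connected, oriented Riemannian manifold, let $U\in C^\infty$ satisfy $\mathrm{Ric}+\mathrm{Hess}\,U\ge-L$ and have spectral gap $\lambda$. On mean-zero functions in $L^2(\nu_*)$, the kinetic Langevin semigroup at time $t$ has norm at most $e^{1/2-\kappa t}$, where*
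$$\kappa=\frac{\lambda\gamma}{\gamma^2+3\lambda+L}.$$

By (G1), equation (1) has the same generator as the Riemannian kinetic Langevin process. The bound extends to all $L$-smooth $U$ by $C^1$ approximation, under which the solutions, invariant laws and spectral gaps converge.

Take $\gamma=\sqrt L$ and pass to the adjoint semigroup. This gives
$$
\Big\|\frac{\nu_t}{\nu_*}-1\Big\|_{L^2(\nu_*)}\le e^{1/2-\kappa t}\Big\|\frac{\nu_0}{\nu_*}-1\Big\|_{L^2(\nu_*)},\qquad\frac1\kappa=\frac{3+2L/\lambda(U)}{\sqrt L}. \tag{7}
$$
Together with Theorem 10, this yields part (ii) of both theorems (Appendix C.3).

## References

- B. Andrews, L. Ni. Eigenvalue comparison on Bakry–Emery manifolds. *Comm. PDE*, 2012. arXiv:1111.4967.
- D. Bakry, Z. Qian. Some new results on eigenvectors via dimension, diameter, and Ricci curvature. *Adv. Math.*, 2000.
- J.-F. Bony, D. Le Peutrec, L. Michel. Eyring–Kramers law for Fokker–Planck type differential operators. *J. Eur. Math. Soc.*, 2024.
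- R. Bott. The stable homotopy of the classical groups. *Ann. of Math.*, 1959.
- T. Bröcker, T. tom Dieck. *Representations of Compact Lie Groups*. Springer, 1985.
- F. Chen, L. Lovász, I. Pak. Lifting Markov chains to speed up mixing. *STOC*, 1999.
- M.-F. Chen, F.-Y. Wang. General formula for lower bound of the first eigenvalue on Riemannian manifolds. *Sci. China Ser. A*, 1997.
- X. Cheng, N. Chatterji, Y. Abbasi-Yadkori, P. Bartlett, M. Jordan. Sharp convergence rates for Langevin dynamics in the nonconvex setting. arXiv:1805.01648, 2018.
- J. Conway, N. Sloane. *Sphere Packings, Lattices and Groups*. Springer, 1999.
- A. Eberle, A. Guillin, R. Zimmer. Couplings and quantitative contraction rates for Langevin dynamics. *Ann. Probab.*, 2019.
- A. Eberle, F. Lörler. Space-time divergence lemmas and optimal non-reversible lifts of diffusions on Riemannian manifolds with boundary. arXiv:2412.16710, 2024.
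- S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.
- R. Holley, S. Kusuoka, D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.
- B. Kirchheim, J. Kristensen. Differentiability of convex envelopes. *C. R. Acad. Sci. Paris*, 2001.
- L. Kong, M. Tao. Convergence of kinetic Langevin Monte Carlo on Lie groups. *COLT*, 2024. arXiv:2403.12012.
- J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- G. Menz, A. Schlichting. Poincaré and logarithmic Sobolev inequalities by decomposition of the energy landscape. *Ann. Probab.*, 2014.
- S. Molchanov. Diffusion processes and Riemannian geometry. *Russian Math. Surveys*, 1975.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- J. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *J. Differential Geom.*, 1973.
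- X. Ye, Y. Wang, Z. Zhang. Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds. arXiv:2611.40263, 2026.

## Appendix A. More details about Sec. 2

We verify the table, using eigenangles $x_i$ as coordinates on $\mathfrak t$.

**$\mathsf{SO}(n)$.** Here $\Lambda=2\pi\mathbb Z^k$, $|x|^2=2\sum x_i^2$ and $S_a=\{\pm\pi\}^k$. For each $i<j$, exactly two of the roots $\pm x_i\pm x_j$ have modulus $2\pi$. The roots $\pm x_i$, present for odd $n$, have modulus $\pi$. So $b\equiv k(k-1)$.

**$\mathsf U(n)$.** Here $S_a=\{\pm\pi\}^n$ and the roots are $x_i-x_j$. A vector with $l$ positive entries has $b=2l(n-l)$. The maximum is attained on a pair $\pm Y$, so it equals $\beta$.

**$\mathsf{SU}(n)$.** The lattice is $2\pi A_{n-1}$. Up to sign, the longest vertices of its Voronoi cell have $k$ entries $2\pi(n-k)/n$ and $n-k$ entries $-2\pi k/n$ (Conway and Sloane, 1999, Chapter 4). So $b\equiv2k(n-k)$.

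**Stretched $\mathsf U(2)$.** Write the eigenangles as $y/\theta\pm x$. The squared norm is $2(x^2+y^2)$, the roots are $\pm2x$, and $\Lambda$ is generated by $(\pm\pi,\theta\pi)$. These two points and $0$ form an acute triangle with circumcentre $(0,y_0)$, where $y_0=\pi(1+\theta^2)/(2\theta)$. Hence, up to sign,
$$S_a=\{(0,y_0),\ (\pi,y_0-\theta\pi),\ (-\pi,y_0-\theta\pi)\},$$
with multiplicities $0,2,2$. The unique mean-zero law gives the last two points total mass $y_0/(\theta\pi)$. Therefore $\beta=1+\theta^{-2}$.

## Appendix B. Proofs for Sec. 3

### B.1 Proof of Lemmas 4 and 5

*Proof of Lemma 4.* The function $F+\frac12|\cdot|^2$ is the convex envelope of $\Psi=\overline F+\frac12|\cdot|^2$. By hypothesis,
$$\Psi(x+v)+\Psi(x-v)\le2\Psi(x)+2|v|^2.$$
Apply this at each point of a convex combination representing $x$, and take the infimum over such combinations. The envelope then satisfies the same inequality. Hence $F+\frac12|\cdot|^2$ is convex and $F-\frac12|\cdot|^2$ is concave, so $\nabla F$ is $1$-Lipschitz. Invariance follows from the definition. ∎

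*Proof of Lemma 5.* Convolve $F$ on $\mathsf T$ with Fejér kernels averaged over $\mathsf W$. Since smoothness passes to uniform limits, we may assume that $F$ is an invariant trigonometric polynomial. Then $\widehat F$ is a finite combination of characters, hence $C^\infty$. It suffices to bound its Hessian at the dense set of points $\exp x$ with $\alpha(x)\notin2\pi\mathbb Z$ for all roots.

This Hessian commutes with $\mathrm{Ad}_{\mathsf T}$. It therefore preserves $\mathfrak t$ and is scalar on each root plane. On $\mathfrak t$ it equals $\nabla^2F$.

For a unit vector $Z$ in a root plane, let $K$ be the Killing field of conjugation by $\exp(tZ)$. Then $K\widehat F=0$ and $|K|(\exp x)=2|\sin(\alpha(x)/2)|$. Also,
$$\mathrm{Hess}\,\widehat F(K,K)=-\langle\nabla\widehat F,\nabla_KK\rangle=\tfrac12\langle\nabla\widehat F,\nabla|K|^2\rangle.$$
So the eigenvalue on this plane is
$$
\tfrac12\,\alpha(\nabla F(x))\cot\tfrac{\alpha(x)}2. \tag{8}
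$$
By (G4), $F$ is invariant under reflection in each hyperplane $\alpha=2\pi l$, $l\in\mathbb Z$. Thus $\alpha(\nabla F)$ vanishes on these hyperplanes. Since $\nabla F$ is $1$-Lipschitz,
$$|\alpha(\nabla F(x))|\le s:=\operatorname{dist}(\alpha(x),2\pi\mathbb Z)\le\pi.$$
The modulus of (8) is therefore at most $\frac s2\cot\frac s2\le1$. ∎

### B.2 Proof of Proposition 6

We repeatedly use the inequality
$$
\tfrac12|x|^2+\tfrac12|x-y|^2\ge\tfrac14|y|^2. \tag{9}
$$
We also use that the Hessian of a $C^{1,1}$ function vanishes almost everywhere on each level set.

**Part (a).** Let $a'$ be an antipode, $H=D^2/16$ and $\overline F=\min\{\frac12\operatorname{dist}(\cdot,\Lambda)^2,H\}$. Lemmas 4 and 5, with (9), give a $1$-smooth $\widehat F$ such that
$$\min\{r_0^2/4,H\}\le\widehat F\le\min\{r_0^2/2,H\}.$$
Since $r_0+r_1\ge D$, at each point one of $\widehat F$ and $\widehat F\circ\iota$ equals $H$. So the potential (5) is $L$-smooth.

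On $\mathcal B$, $U$ attains its maximum $LH$, so its gradient vanishes there. Hence $U\ge LH-\frac12$ on $\Sigma$. Finally $U\le Lr_0^2/2$, so (2) gives $\mu(\Sigma)\le e^{1/2}Qe^{-LH}$.

**Part (b).** Rescale the metric so that $D=1$. We choose a small $\eta>0$, then a much smaller $\delta>0$, and finally take $L$ large. Both $\eta$ and $\delta$ depend only on $\mathsf G$.

*Step 1: the position of the second well.* Fix an antipode $a$ with $\beta(a)=\beta$, and a minimizer $\zeta_0$ in (4). By convexity and averaging, we may assume that the stabilizer of $a$ in $\mathsf W$ fixes $\zeta_0$. Put
$$
\zeta=\frac{4\log L}{L}\,\zeta_0,\qquad a'=a\exp\zeta.
$$
Let $\mathcal O_j$ be the finitely many adjoint orbits that meet $S_a$. Two points of $S_a\cap\mathcal O_j$ differ by an element of $\mathsf W$ that fixes $a$. Therefore $\ell_j=|Y+\zeta|$ and $b_j=b(Y)$ do not depend on the choice of $Y\in S_a\cap\mathcal O_j$.

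We have $\ell_j\to1$. Since $\ell_j^2\ge1+2\langle Y,\zeta\rangle$, the choice of $\zeta_0$ gives
$$
L^{b_j/2}e^{-L\ell_j^2/16}\le L^{\beta/2}e^{-L/16}. \tag{10}
$$

*Step 2: the single well.* Define $H$, $\delta_j>0$ and $R_j$ by
$$
H=\frac1{16}+\frac{\delta^2}2=\frac{\ell_j^2}{16}+\frac{\delta_j^2}2,\qquad R_j=\frac{\ell_j}2+\delta_j.
$$
Then $\delta_j\to\delta$ as $L\to\infty$.

Independently of $\eta,\delta,L$, fix $\mathsf W$-invariant open cones $\Omega_j\subset\mathfrak t$ around the finite sets $\mathcal O_j\cap\mathfrak t$, with closures meeting only at $0$. Using fixed cutoffs, choose a smooth, $\mathsf W$-invariant, $0$-homogeneous function $R$ on $\mathfrak t\setminus\{0\}$ that equals $R_j$ on $\Omega_j$ and tends to $\frac12+\delta$ in $C^2$ on the unit sphere. Put
$$
\psi(x)=H-\tfrac14(R(x)-|x|)_+^2,\qquad
\varphi(x)=\begin{cases}\frac12|x|^2,&|x|<\frac14,\\ \min\{\frac12|x|^2,\psi(x)\},&|x|\ge\frac14.\end{cases}
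$$
On $|x|\ge\frac14$ we have $\psi>\frac1{32}$, so $\varphi=\frac12|x|^2$ near $|x|=\frac14$. In the same region $\psi$ is $C^{1,1}$, and
$$\nabla^2\psi\preceq\tfrac12\big(\tfrac14+2\delta\big)(4+o(1))\,\mathrm{Id}\preceq\mathrm{Id}.$$
Thus $\varphi-\frac12|\cdot|^2$ is concave.

Apply Lemmas 4 and 5 to $\overline F=\min_{\omega\in\Lambda}\varphi(\cdot-\omega)$. We claim that the resulting $\widehat F$ has three properties.

- **(F1)** $\min\{r_0^2/4,1/32\}\le\widehat F\le\min\{r_0^2/2,H\}$.
- **(F2)** $\widehat F=H$ wherever $r_0\ge\frac12+2\delta$.
- **(F3)** If $\operatorname{dist}(v,\frac12\mathcal O_j)\le\eta$ and $|v|\ge\ell_j-R_j$, then $\widehat F(\exp v)=H-\frac14(R_j-|v|)_+^2$.

Property (F1) follows from (9) and $\min\{\frac12|x|^2,\frac1{32}\}\le\varphi\le\min\{\frac12|x|^2,H\}$.

If $|y|\ge\frac12+2\delta$, then $|y|^2/4\ge H$ and $(R(x)-|x|)_+\le|x-y|$. Hence
$$
H-\tfrac12|x-y|^2\le\varphi(x)\quad\text{for all }x,\qquad\text{whenever }|y|\ge\tfrac12+2\delta. \tag{11}
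$$
Applying this to each lattice translate proves (F2).

For (F3), conjugate $v$ into $\mathfrak t$. Put
$$
s=(R_j-|v|)_+\le2\delta_j,\qquad y=v+\frac s2\frac v{|v|},\qquad\Pi(x)=H-\frac{s^2}8-\frac12|x-y|^2.
$$
Then $\Pi(v)=H-s^2/4=\psi(v)\ge\overline F(v)$. So it suffices to prove $\Pi\le\overline F$. Note that $|y|\ge R_j-s/2$. There are four comparisons to check.

1. Let $\omega\in\Lambda\setminus\{0\}$. Each $Y\in\mathcal O_j\cap\mathfrak t$ lies in $P$, so $|Y/2-\omega|^2\ge\frac14+\frac12|\omega|^2$. For small $\eta,\delta$ this gives $|y-\omega|\ge\frac12+2\delta$. By (11), $\Pi\le\varphi(\cdot-\omega)$.
2. Put $p=\delta_j-s/2\ge0$, so that $|y|\ge\ell_j/2+p$. Since $\delta_j\le\ell_j/4$,
$$H-s^2/8=\ell_j^2/16+\delta_jp-p^2/2\le|y|^2/4.$$
By (9), $\Pi(x)\le\frac12|x|^2$.
3. If $x\in\Omega_j$, then $(R_j-|x|)_+\le s/2+|x-y|$. Squaring and applying Cauchy–Schwarz gives $\Pi(x)\le\psi(x)$.
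4. If $x\notin\Omega_j$ and $x\neq0$, then $|x-y|$ is bounded below independently of small $\eta,\delta$. So
$$(R(x)-|x|)_+\le|x-y|+\eta+2\delta\le\sqrt2\,|x-y|,$$
and again $\Pi(x)\le\psi(x)$.

This proves (F3). Define $U$ by (5).

*Step 3: the overlap.* Let
$$N=\{r_0,r_1\le\tfrac12+3\delta\},\qquad M_j=\{\exp(Y/2):Y\in\mathcal O_j,\ \exp Y=a\}.$$
For $z\in N$, let $v$ and $v'$ be shortest logarithms of $z$ and $z^{-1}a'$.

As $\delta\to0$ and $L\to\infty$, any limit of such pairs $(v,v')$ describes a broken geodesic of length at most $1$ from $I$ to $a$. That path is minimizing and hence unbroken. So the limit is $(Y/2,Y/2)$, with $\exp Y=a$ and $|Y|=1$. By (G2), $Y$ lies in some $\mathcal O_j$.

It follows that $N$ is a disjoint union of compact sets $N_j$, each lying in an arbitrarily small prescribed neighbourhood of $M_j$. On $N_j$, both $v$ and $v'$ are within $\eta$ of $\frac12\mathcal O_j\subset\mathcal D$. In particular, $r_0=|v|$ and $r_1=|v'|$ are smooth near $N_j$, with uniformly bounded Hessians.

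We claim that
$$
r_0+r_1\ge\ell_j\quad\text{on }N_j. \tag{12}
$$
Consider a minimizer of $r_0+r_1$ on $N_j$. If $\nabla r_0+\nabla r_1\ne0$, moving against this vector decreases both distances, because both gradients have unit length. Such a move stays in $N_j$, which is a contradiction.

So $v$ and $v'$ point in the same direction, and $v+v'$ is a logarithm of $a'$ within $2\eta$ of $\mathcal O_j$. By (G2) it is conjugate to $Y+\zeta$, for some $Y\in\mathfrak t$ with $\exp Y=a$. These $Y$ form a coset of $\Lambda$, so small $\eta$ and large $L$ force $Y\in S_a\cap\mathcal O_j$. The minimum is therefore $|Y+\zeta|=\ell_j$, which proves (12).

*Step 4: smoothness and concentration.* Let $N^\circ$ be the open set $\bigcup_j\{z\in N_j:r_0,r_1<R_j\}$. By (F2) and (F3), outside $N^\circ$ one of $\widehat F$ and $\widehat F\circ\iota$ equals $H$.

On $N^\circ\cap N_j$, (12) shows that (F3) applies to both functions. Their Hessians are
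$$
-\tfrac12\,\mathrm dr_i\otimes\mathrm dr_i+\tfrac12(R_j-r_i)\,\mathrm{Hess}\,r_i,\qquad i=0,1.
$$
The second term is $O(\delta)$ and annihilates $\nabla r_i$. So each Hessian has norm at most $\frac12$. Hence $U$ is $L$-smooth on all of $\mathsf G$.

By (F1), $U\le Lr_0^2/2$, and therefore
$$
\int e^{-U}\mathrm dg\ge cL^{-m/2}. \tag{13}
$$
On $N^\circ\cap N_j$ we have $U\ge L(H-2\delta_j^2)\ge L/32$. With (F1), this gives $U\ge L/256$ wherever $\min\{r_0,r_1\}>\frac18$. By (13), the $\mu$-mass of that set tends to zero.

*Step 5: the mass of $\Sigma$.* On $\Sigma$, the difference $\Delta=r_0-r_1$ satisfies $|\Delta|\le2L^{-1/2}$. By (F2), $U=LH$ on $\Sigma\setminus N$.

On $\Sigma\cap N_j$, put $\sigma=r_0+r_1-\ell_j$. By (12), $\sigma\in[0,7\delta]$, and (F3) applies to both wells. We use $(p+q)_+^2+(p-q)_+^2\le2p_+^2+2q^2$ to obtain
$$
\frac UL\ge\frac{\ell_j^2}{16}+\frac12\Big[\delta_j^2-\Big(\delta_j-\frac\sigma2\Big)_+^2\Big]-\frac{\Delta^2}8\ge\frac{\ell_j^2}{16}+c\sigma-\frac1{2L}.
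$$
Let $E_j=r_0^2+r_1^2-\ell_j^2/2$. On $N_j$ it equals $\ell_j\sigma+(\sigma^2+\Delta^2)/2$, which is nonnegative. On $\Sigma\cap N_j$ it is at most $2\sigma+2/L$. Hence
$$
U\ge L\ell_j^2/16+cLE_j-C\quad\text{on }\Sigma\cap N_j. \tag{14}
$$

Near $M_j$, the function $E_j$ converges in $C^2$ to $d(I,\cdot)^2+d(\cdot,a)^2-\frac12$. At $\exp(Y/2)\in M_j$, choose a maximal torus whose Lie algebra contains $Y$. By the local formula (8) and continuity, the Hessian of $d(I,\cdot)^2$ has eigenvalue $2$ along this torus. Its eigenvalues on the root planes are $\frac12\alpha(Y)\cot\frac{\alpha(Y)}4$.

Since $|\alpha(Y)|\le2\pi$, this Hessian is positive semidefinite of rank $m-b_j$. By symmetry, the Hessian of $d(\cdot,a)^2$ is also positive semidefinite.

We can therefore cover $M_j$ by finitely many coordinate cubes, independent of $\delta$ and $L$, on which $E_j$ is uniformly strongly convex in the first $m-b_j$ coordinates for large $L$. Choose the cubes for different $j$ to be disjoint. By Step 3 they cover $N_j$.

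On these cubes $E_j\ge0$. Indeed, $E_j<0$ and $r_0+r_1\ge1-|\zeta|$ would force $r_0,r_1=\frac12+o(1)$. The point would then lie in $N_j$, where $E_j\ge0$.

On each coordinate slice, $E_j$ is thus at least $c$ times the squared distance to its minimizer on that slice. Gaussian integration gives
$$\int_{N_j}e^{-cLE_j}\,\mathrm dg\le CL^{-(m-b_j)/2}.$$
Combining this with (13), (14) and (10), we conclude that
$$
\mu(\Sigma)\le C\sum_jL^{b_j/2}e^{-L\ell_j^2/16}+CL^{m/2}e^{-LH}\le CL^{\beta/2}e^{-L/16}.\qquad∎
$$

### B.3 Proof of Lemma 7, Theorem 1(i) and Theorem 2(i)

*Proof of Lemma 7.* We have $\chi\circ\iota=-\chi$, so $\chi$ has mean zero. Also $|\chi|=1$ outside $\Sigma$, and $|\nabla\chi|\le\sqrt L\,\mathbf 1_\Sigma$ almost everywhere. Using $\chi$ as a test function gives the bound on $\lambda(U)$.

Now run (1) in stationarity. At each time $\xi_s$ is a standard Gaussian independent of $g_s$, so
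$$
\mathbb E|\chi(g_t)-\chi(g_0)|\le\int_0^t\mathbb E|\langle\nabla\chi(g_s),\xi_s\rangle|\,\mathrm ds\le\sqrt L\,t\,\mu(\Sigma).
$$
The claim follows from $\int\chi\,\mathrm d\nu_t=\mathbb E[\chi(g_0)\chi(g_t)]$ and $\mathbb E\chi(g_0)^2\ge1-\mu(\Sigma)$. ∎

*Proof of Theorem 1(i) and Theorem 2(i).* The initial law in Lemma 7 satisfies $\nu_0\le2\nu_*$. While $(1+\sqrt L\,t)\mu(\Sigma)<\frac12$, we have $\int\chi\,\mathrm d\nu_t>\frac12$, so the total variation distance exceeds $\frac14$. Hence
$$1+\sqrt L\,\tau(U,\gamma)\ge\frac1{2\mu(\Sigma)}.$$
Proposition 6 now gives both statements about $\tau$.

For $\tau_W$, take the potential in Proposition 6(b). Let $A_0$ and $A_1$ be the balls of radius $D/8$ about $I$ and $a'$. For large $L$, $\chi=1$ on $A_0$ and $\chi=-1$ on $A_1$. Since $\nu_t\le2\nu_*$, both position marginals put mass $o(1)$ outside $A_0\cup A_1$.

At the times considered above, it follows that $\nu_t(A_0\times\mathfrak g)\ge\frac34-o(1)$, while $\mu(A_1)=\frac12-o(1)$. Every coupling therefore moves mass at least $\frac14-o(1)$ over a distance at least $(\frac34-o(1))D$. So $W_2(\nu_t,\nu_*)\ge(\frac38-o(1))D>D/4$. ∎

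## Appendix C. Proofs for Sec. 4

### C.1 Proof of Lemma 9

Let $k=t(1-t)$ and $K(s)=\min\{s,t\}(1-\max\{s,t\})$. The function $K$ is a tent of height $k$. Then
$$
\phi(t)-(1-t)\phi(0)-t\phi(1)-\tfrac k2\big(\phi'(0)-\phi'(1)\big)=-\int_0^1\big(K(s)-\tfrac k2\big)\phi''(s)\,\mathrm ds.
$$
The right side is at most $M\int_0^1|K-k/2|=Mk/4$. ∎

### C.2 Proof of Theorem 10

Let $\rho$ be the density of $\mu$. If $g_*$ minimizes $U$, then $U\le U(g_*)+Ld(g_*,\cdot)^2/2$. So (2) gives $\rho\le Q/\operatorname{vol}(\mathsf G)$.

Choose $X=X(x,y)$ as in Sec. 4.1 by any Borel rule. For fixed $x$, the map $X\mapsto x\exp X$ is injective on the selected vectors. The area formula therefore gives $\mathrm dy=J(X)\,\mathrm dX$. With $z=x\exp tX$, inequality (6) reads
$$\rho(x)^{1-t}\rho(y)^t\le e^{4t(1-t)B}\rho(z).$$

Let $\mathcal A$ be a Borel set of pairs, and let $q$ be a positive probability density on $[0,1]$. Cauchy–Schwarz gives
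$$(f(x)-f(y))^2\le|X|^2\int_0^1|\nabla f(x\exp tX)|^2\,\frac{\mathrm dt}{q(t)}.$$
For fixed $X$ and $t$, the substitution $x\mapsto z$ preserves volume. Hence
$$
\iint_{\mathcal A}(f(x)-f(y))^2\,\mathrm d\mu\,\mathrm d\mu\le\int_0^1\!\int_{\mathsf G}\frac{\mathcal C_t(z)}{q(t)}|\nabla f(z)|^2\,\mathrm d\mu(z)\,\mathrm dt, \tag{15}
$$
where
$$
\mathcal C_t(z)=\int|X|^2J(X)\,e^{4t(1-t)B}\rho(x)^t\rho(y)^{1-t}\,\mathrm dX.
$$
In the last integral, $x=z\exp(-tX)$ and $y=z\exp((1-t)X)$. It runs over those $X$ for which $(x,y)\in\mathcal A$ and $X=X(x,y)$. When $\mathcal A$ contains all pairs, the left side of (15) is $2\operatorname{Var}_\mu f$.

**Part (a).** Choose $w\in P$ and $q=1$. Then $B\le LD^2/16$, and $X=w-u\in2P$, so $|X|\le2D$. By (G4), $J(2X)\le J(X)$. With (G3), this gives $\int_{2\overline{\mathcal D}}J\le2^m\operatorname{vol}(\mathsf G)$. Therefore $\mathcal C_t\le4D^2\,2^mQ\,e^{LD^2/16}$, which proves (a).

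**Part (b).** Rescale so that $D=1$. Let $P_1$ be the set of vertices of $P$ of norm $1$. We first show that
$$
1-|w|^2\ge c\operatorname{dist}(w,P_1)\qquad\text{for }w\in P. \tag{16}
$$
Write $w=\sum p_iv_i$ as a convex combination of the vertices. Then
$$1-|w|^2=\sum_ip_i(1-|v_i|^2)+\sum_{i<l}p_ip_l|v_i-v_l|^2.$$
Let $p_i$ be the largest weight. If $v_i\notin P_1$, the right side is at least $c$. Otherwise it is at least $c(1-p_i)\ge c|w-v_i|/2$. This proves (16).

*Step 1: the selection rule.* Let $w_0\in P$ represent the coset of admissible vectors $w$. If $\operatorname{dist}(w_0,P_1)>L^{-1/2}$, take $w=w_0$. In this first case (16) gives $B\le L/16-c\sqrt L$.

In the second case $w_0=v+\zeta$, with $v\in P_1$ and $|\zeta|\le L^{-1/2}$. The point $a=\exp v$ is an antipode. Evaluating the inner maximum in (4) at $L\zeta/(4\log L)$, we find $Y\in S_a$ such that
$$b(Y)-\frac{L\langle Y,\zeta\rangle}{4\log L}\ge\beta.$$
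Take $w=Y+\zeta$, which is admissible because $Y-v\in\Lambda$. Then
$$
B\le\frac{L+1}{16}+\frac{b(Y)-\beta}2\log L-\frac{L|u|^2}{16}. \tag{17}
$$
In both cases $|X|\le3$. Call a pair *critical* if $B\ge L/16-L^{1/4}$.

*Step 2: noncritical pairs.* Apply (15) with $q=1$, using $J\le1$ and $\rho\le CL^{m/2}$. These pairs contribute at most
$$CL^{m/2}e^{L/16-L^{1/4}}\int|\nabla f|^2\mathrm d\mu.$$
This is negligible compared with the claimed bound.

*Step 3: critical pairs.* For large $L$, every critical pair falls under the second case of the rule. By (17), it satisfies $L|u|^2\le CL^{1/4}$. Hence $X=Y+\zeta-u$ is within $o(1)$ of $Y$, and so $X\in\frac98\mathcal D$.

In the product in (G4), exactly $b(Y)$ factors vanish at $Y$. All factors are Lipschitz and at most $1$. Thus
$$J(X)\le C(|\zeta|+|u|)^{b(Y)}\le CL^{-b(Y)/2}\big(1+\sqrt L\,|u|\big)^m.$$
Multiply by $e^B$ and use (17). The factor $e^{-L|u|^2/16}$ absorbs the polynomial in $\sqrt L\,|u|$, leaving
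$$
J(X)e^B\le CL^{-\beta/2}e^{L/16}.
$$

Put $s=t-\frac12$. Since $B\ge L/32$, we have $4t(1-t)B\le B-Ls^2/8$. Take $q(t)\propto e^{-Ls^2/16}$, so that $1/q(t)\le CL^{-1/2}e^{Ls^2/16}$. It follows that
$$
\frac{\mathcal C_t(z)}{q(t)}\le CL^{-(1+\beta)/2}e^{L/16}\,e^{-Ls^2/16}\,\mathcal I_t(z),
$$
where
$$
\mathcal I_t(z)=\int_{\frac98\mathcal D}\rho\big(z\exp(-tX)\big)^t\,\rho\big(z\exp((1-t)X)\big)^{1-t}\,\mathrm dX.
$$

If $|s|\le\frac14$, both $-tX$ and $(1-t)X$ lie in $\frac{27}{32}\mathcal D$. There $\exp$ is injective and $J\ge c$. Hölder's inequality and $\int\rho=1$ then give $\mathcal I_t(z)\le C$.

If $|s|>\frac14$, we have $\mathcal I_t(z)\le CL^{m/2}$ and $e^{-Ls^2/16}\le e^{-L/256}$. Therefore
$$\int_0^1e^{-Ls^2/16}\,\mathcal I_t(z)\,\mathrm dt\le CL^{-1/2}.$$

Inserting these bounds in (15) and adding the noncritical pairs, we obtain
$$
\operatorname{Var}_\mu f\le CL^{-1-\beta/2}e^{L/16}\int|\nabla f|^2\,\mathrm d\mu.\qquad∎
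$$

### C.3 Proof of Theorem 1(ii) and Theorem 2(ii)

If $\nu_0\le2\nu_*$, then $|\nu_0/\nu_*-1|\le1$. By (7), the total variation distance at time $t$ is at most $\frac12e^{1/2-\kappa t}$. Since $\frac12+\log2<\frac65$,
$$
\sqrt L\,\tau(U,\sqrt L)\le\tfrac65\big(3+2L/\lambda(U)\big).
$$
Theorem 10(a) now gives Theorem 2(ii). Theorem 10(b) gives $1/\kappa\le C\mathcal T_L$, and hence $\tau(U,\sqrt L)\le C\mathcal T_L$.

For $W_2$, apply the weighted total variation inequality (Villani, 2009, Theorem 6.15) and then Cauchy–Schwarz:
$$
W_2^2(\nu_t,\nu_*)\le2\int\big(d(I,g)^2+|\xi|^2\big)\,\mathrm d|\nu_t-\nu_*|\le2(D^2+m+1)\,e^{1/2-\kappa t}.
$$
Therefore $\tau_W(U,\sqrt L)\le C/\kappa\le C\mathcal T_L$. ∎
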